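\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TEL}{\operatorname{TEL}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rrand}{R_{\mathrm{rand}}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}

\title{Fully Online KV-Cache Scheduling with Fixed Request Shapes:\\
A Dichotomy without Memory Growth\\ and a Tight Cube-Root Example with It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Ambrosio proved that fully online KV-cache scheduling has deterministic
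competitive ratio $\Theta(n)$ for total latency.  The hard instance uses a
memory and request sizes that grow with $n$, and the regimes of small memory,
bounded prompts, and bounded size spread were left open.  We fix the memory
and a finite catalog of request shapes, and let constants depend on both.
If each request uses constant memory while it runs, in particular if every
output is one token, then the optimal ratio is either $\Theta(1)$ or
$\Theta(\sqrt n)$, and a property of the capacity region decides which.  For
example, one-token requests with prompts $s$ and $s+1$ at memory
$M\geq2(s+1)(s+2)$ have bounded ratio exactly when $s+1$ or $s+2$ divides $M$.
Cache growth breaks this dichotomy.  At memory $15$, the three prompt--output
pairs $(14,1)$, $(6,2)$, $(3,3)$ have optimal ratio
\[
  \Theta(n^{1/3}).
\]
The lower bounds hold for randomized schedulers against an oblivious
adversary.  The upper bounds use deterministic schedulers that do not know $n$.
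\end{abstract}

\section{Introduction}

An LLM server runs many requests together, and each of them holds one more
unit of memory after every token it generates.  Jaillet et
al.~\cite{Jaillet} modeled the resulting admission problem with adversarial
arrivals and no preemption, and proved a deterministic $\Omega(\sqrt n)$ lower
bound for total latency.  D'Ambrosio~\cite{DAmbrosio} raised this to a tight
$\Theta(n)$.  That proof needs only two request shapes, but both change with
$n$.  The paper ends by suggesting that small memory, bounded prompts, or
bounded size spread might lead to other growth rates.

At a fixed memory, every such restriction amounts to a finite catalog of
permitted shapes.  We ask how far the choice of catalog can lower the ratio.

Without memory growth there are only two outcomes.  Consider the fluid
relaxation of the system.  Either every queue admits a next step that is best
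for all futures at once, or some queue does not.  In the first case the fluid
rule can be rounded, and the ratio is bounded.  In the second, finitely many
futures already disagree.  Scaling them by $\sqrt n$ leaves any scheduler with
a backlog that a saturating stream then preserves.  A difference of one prompt
token between two shapes can cause this.

With growth there is a third outcome.  Requests may reach their best throughput
only in a staggered pipeline, and a change of pipeline can cost a round or two.
The fluid relaxation does not see this cost.  We give a catalog in which an
adversary can make a scheduler with backlog $D$ lose one more round, but must
spend order $D^2$ of its own latency to do so.  The optimal ratio is then
$\Theta(n^{1/3})$.

\paragraph{Contribution and scope.}
The $O(\sqrt n)$ upper bound and the geometric condition that forces
$\Omega(\sqrt n)$ apply to every fixed catalog.  The dichotomy applies when
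the best throughputs are attained by finite batches, which includes all
catalogs without growth.  The cube-root example shows that this hypothesis
cannot be dropped.  We do not classify all growing catalogs, and we do not
determine how the constants depend on the memory.

\section{Model and competitive ratio}\label{sec:model}

Fix an integer memory $M$.  A \emph{shape} of length $o$ is a sequence of $o$
integers in $[1,M]$.  The \emph{KV shape} $(s,o)$, with prompt $s\geq1$ and
output $o\geq1$, is the sequence $s+1,\ldots,s+o$.  A shape is \emph{rigid} if
its sequence is constant, so one-token KV shapes are rigid.  A \emph{catalog}
$\cT$ is a finite nonempty set of shapes.  We write $d$ for their number and
$L$ for the largest length.

A request has a shape in $\cT$ and an integer arrival time $a\geq0$, and is
revealed at time $a$.  If it starts in round $b\geq a$, it uses the successive
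entries of its shape in rounds $b,\ldots,b+o-1$ and has latency $b+o-a$.  A
schedule is feasible if no round uses more than $M$.  The sum of the latencies
is $\TEL$, and $\OPT(I)$ is its minimum over feasible schedules for the
instance $I$.  For KV shapes this is exactly the model of~\cite{DAmbrosio}.

A deterministic scheduler chooses the starts in round $t$ from the requests
revealed through time $t$, and must complete every instance feasibly.  A
randomized scheduler is a distribution over deterministic ones.  Set
\[
  \Rrand(n;M,\cT)=\inf_A\ \sup_{|I|=n}\frac{\E\,\TEL(I;A)}{\OPT(I)},
\]
and define $\Rdet(n;M,\cT)$ by restricting $A$ to be deterministic.  Thus
$1\leq\Rrand\leq\Rdet$.  Throughout, implied constants may depend on $M$ and
$\cT$.

A request is \emph{waiting} at time $t$ if $a\leq t\leq b$.  It belongs to the
\emph{backlog} at time $t$ if $a<t\leq b$.  Let $Q(t)$ count the waiting
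requests, so that $\sum_tQ(t)\leq\TEL$.  A star marks quantities of a fixed
optimal schedule.  We write $F=\OPT(I)$, and note that $F\geq n$.

\paragraph{Capacity region.}
Let $\cC_\ell\subseteq\mathbb Z_{\geq0}^d$ consist of the vectors of shape
counts that can be run to completion in $\ell$ rounds when all requests are
available.  The \emph{capacity region} $P$ is the closure of
$\bigcup_{\ell\geq1}\cC_\ell/\ell$.  The catalog is \emph{batchable} if
$\ell P=\conv\cC_\ell$ for some $\ell$.

Schedules can be concatenated and requests can be deleted, so $P$ is convex
and downward closed in $\mathbb R_{\geq0}^d$.  Its gauge
$\|x\|=\min\{t\geq0:x\in tP\}$ is therefore monotone and subadditive on
$\mathbb R_{\geq0}^d$.  With $|\cdot|$ the $\ell_1$ norm,
\begin{equation}\label{eq:norm}
  |x|/M\leq\|x\|\leq L|x|.
\end{equation}

\paragraph{Comparing queues.}
In time $t$, a fluid queue $q\in\mathbb R_{\geq0}^d$ can be reduced to any
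point of
\[
  \cR_t(q)=\{r\geq0:q-r\in tP\}.
\]
A \emph{future} $\sigma$ is a finite, possibly empty, list of steps
$(z_1,t_1),\ldots,(z_k,t_k)$ with $z_h\in\mathbb R_{\geq0}^d$ and $t_h\geq0$.
In step $h$, fluid $z_h$ arrives and then time $t_h$ passes.  The least work
that can remain at the end is
\[
  f_\sigma(q)=\min\bigl\{\|r_k\|:\ r_0=q,\
  r_h\in\cR_{t_h}(r_{h-1}+z_h)\text{ for }1\leq h\leq k\bigr\}.
\]
Call $P$ \emph{ordered} if, for every $q$, a single point of $\cR_1(q)$
minimizes all the functions $f_\sigma$ over $\cR_1(q)$.

\begin{theorem}\label{thm:main}
Fix a memory $M$ and a catalog $\cT$ with capacity region $P$.
\begin{enumerate}
\item[(a)] $\Rdet(n;M,\cT)\leq(4L+8)\sqrt n$.
\item[(b)] If $P$ is ordered and $\cT$ is batchable, then
$\Rdet(n;M,\cT)=O(1)$.
\item[(c)] If $P$ is not ordered, then $\Rrand(n;M,\cT)=\Omega(\sqrt n)$.
\end{enumerate}
Hence for a batchable catalog the two ratios are both $\Theta(1)$ or both
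$\Theta(\sqrt n)$.  Every catalog of rigid shapes is batchable.
\end{theorem}

\begin{corollary}\label{cor:two}
For a batchable catalog of two shapes, both ratios are $\Theta(1)$ if $P$ has
at most one vertex off the coordinate axes, and $\Theta(\sqrt n)$ otherwise.
For the KV catalog $\{(s,1),(s+1,1)\}$ with $M\geq2(s+1)(s+2)$, the first case
holds exactly when $s+1$ or $s+2$ divides $M$.
\end{corollary}

\begin{theorem}\label{thm:cube}
For $M=15$ and the KV catalog $\cT=\{(14,1),(6,2),(3,3)\}$, both
$\Rdet(n;M,\cT)$ and $\Rrand(n;M,\cT)$ are $\Theta(n^{1/3})$.
\end{theorem}

\section{The uniform block upper bound}\label{sec:block}

For $u<v$, let $\mu(u,v)$ be the fewest rounds needed to run the requests that
arrive in $[u,v)$ once they are all available.  Put
$e(u,v)=(\mu(u,v)-(v-u))^+$.

The policy keeps a cut time $u$ and a scale $B$, initially $0$ and $1$.  At
time $u+2B$ it considers the instance $I'$ of all earlier arrivals.  If
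$\OPT(I')>B^2$, it doubles $B$.  Otherwise it chooses an integer
$v\in(u+B,u+2B]$ minimizing $e(u,v)$.  The arrivals of $[u,v)$ form a block,
which is run in $\mu(u,v)$ rounds as soon as the earlier blocks have finished.
The policy then replaces $u$ by $v$.

\begin{lemma}\label{lem:block}
Every request has latency at most $(4L+8)\sqrt F$.
\end{lemma}

\begin{proof}
The scale doubles only when $B^2<F$, so its final value $\hat B$ is at most
$2\sqrt F$.

Fix a scale $B$ at which a cut is made.  Let $I'$ be the largest instance
considered at such a cut, so $\OPT(I')\leq B^2$.  In an optimal schedule for
$I'$, let $U(v)$ count the requests that arrive before $v$ and complete after
$v$.  Then $\sum_vU(v)\leq B^2$.  The arrivals of $[u,v)$ that this schedule
completes by $v$ fit in $v-u$ rounds, and the others can be run serially.
Hence $e(u,v)\leq LU(v)$.

The chosen value of $e$ is at most its average over the window $(u+B,u+2B]$,
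and the windows at scale $B$ are disjoint.  The chosen values therefore sum to
at most $LB$ at this scale, and to at most $2L\hat B$ overall.

By induction, block $[u,v)$ ends by time $v+2\hat B$ plus the sum of the values
of $e$ chosen so far.  Its requests arrive no earlier than $v-2\hat B$.  Their
latency is thus at most $(2L+4)\hat B$.
\end{proof}

Since $n\sqrt F\leq\sqrt n\,F$, this proves Theorem~\ref{thm:main}(a).

\section{The least-queue upper bound}\label{sec:least}

This section and the next use the finite \emph{state graph} of the catalog.  A
state records the shapes and ages of the requests running between two rounds
of a feasible schedule.  An edge is one round of such a schedule, labeled by
its vector of starts.  Repeating a cycle forever, and deleting the requests
that were running initially, gives a feasible schedule.  If the cycle has
length $t$ and total label $x$, then $kx\in\cC_{kt+L}$ for all $k$.  Its mean
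label $x/t$ therefore lies in $P$.

Suppose that $P$ is ordered, and let $\Phi(q)\in\cR_1(q)$ be a common minimizer
of the functions $f_\sigma$.  If $z(t)$ is the vector of arrivals at time $t$,
define an online fluid queue by
\[
  q(0)=0,\qquad q(t+1)=\Phi\bigl(q(t)+z(t)\bigr).
\]

\begin{lemma}[Fluid dominance]\label{lem:fluid}
At every time, $|q(t)|=O(Q^*(t)+1)$.
\end{lemma}

\begin{proof}
Let $q'$ be any sequence with $q'(0)=0$ and
$q'(t+1)\in\cR_1(q'(t)+z(t))$.  We claim that
$f_\sigma(q(t))\leq f_\sigma(q'(t))$ for all $\sigma$.  Assume this at time
$t$, and let $\sigma'$ be $\sigma$ preceded by the step $(z(t),1)$.  Then
\[
  f_\sigma(q(t+1))=f_{\sigma'}(q(t))\leq f_{\sigma'}(q'(t))
  \leq f_\sigma(q'(t+1)),
\]
which proves the claim.  The empty future gives $\|q(t)\|\leq\|q'(t)\|$.

To construct $q'$, follow the walk of the optimal schedule in the state graph,
which has $V$ vertices, say.  Whenever the walk meets its unerased part, erase
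the cycle just closed and append it to a list.  Serve the listed cycles in
order, each at its mean label for as many rounds as its length.  The rates lie
in $P$, and all fluid served has already arrived.

The unerased path has fewer than $V$ edges.  So the cycles closed in any $t$
consecutive rounds have total length at most $t+V$, and the list never holds
more than $O(V)$ rounds of service.  At most $M$ requests start per round.
Thus $|q'(t)|\leq Q^*(t)+O(1)$, and \eqref{eq:norm} finishes the proof.
\end{proof}

Suppose also that $\ell P=\conv\cC_\ell$.  Let $y_k\in\ell P$ be the fluid
served in rounds $[(k-1)\ell,k\ell)$.  The real scheduler keeps a credit for
each batch $c\in\cC_\ell$, initially zero.  At time $k\ell$, for $k\geq1$, it
writes $y_k$ as a convex combination of batches and adds the coefficients to
their credits.  It picks a batch $c_k$ of largest credit and subtracts one from
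that credit.

It then runs $c_k$ during $[k\ell,(k+1)\ell)$, filling as many places as it can
from the backlog.  If the backlog is nonempty but no place can be filled, it
runs one backlogged request instead.  Every shape fits in $\ell$ rounds,
because it occurs in some vector of $\cC_\ell$.

\begin{lemma}[Rounding]\label{lem:round}
This scheduler has total latency $O(F)$.
\end{lemma}

\begin{proof}
The credits sum to one just before each choice, so the chosen credit is
positive.  After each choice they all exceed $-1$ and sum to zero.  They are
therefore bounded, and so are the partial sums of $y_k-c_k$.

Let $U_k$ be the part of the backlog vector left unassigned at time $k\ell$,
with $U_0=0$.  The arrivals in the preceding $\ell$ rounds total
$Z_k=q(k\ell)-q((k-1)\ell)+y_k$, and $U_k\leq(U_{k-1}+Z_k-c_k)^+$.  Hence, in
each coordinate,
\[
  U_k\leq\max_{0\leq h\leq k}\sum_{h<i\leq k}(Z_i-c_i)\leq q(k\ell)+O(1).
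\]
If $U_k\neq0$, then some request is assigned at time $k\ell$.  This happens for
at most $n$ values of $k$.  By Lemma~\ref{lem:fluid},
\[
  \TEL\leq2\ell n+\ell\sum_k|U_k|=O\Bigl(n+\sum_tQ^*(t)\Bigr)=O(F).\qedhere
\]
\end{proof}

This proves Theorem~\ref{thm:main}(b).

\section{The hidden-future lower bound}\label{sec:lower}

We first record three facts that connect schedules with fluid queues.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] The vector of starts in any $t$ consecutive rounds of a feasible
schedule lies in $(t+L)P$.
\item[(ii)] For fixed $x\in tP$, the counts $\lceil Bx\rceil$ can be run in
$Bt+o(B)$ rounds as $B\to\infty$.
\item[(iii)] Every future satisfies $|f_\sigma(q)-f_\sigma(q')|\leq L|q-q'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), delete all other requests.  For (ii), assume $t>0$, fix $\eta>0$, and
choose $y\in\cC_\ell$ with $|ty/\ell-x|\leq\eta$.  Run $y$ a total of
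$\lceil Bt/\ell\rceil$ times, and run the at most $\eta B+d$ missing requests
serially.

For (iii), let $r_h$ be an optimal chain from $q$, serving $x_h$ in step $h$.
Since $P$ is downward closed, $r'_h=(r'_{h-1}+z_h-x_h)^+$ defines a chain from
$q'$, and $|r'_h-r_h|$ never increases.  The gauge is $L$-Lipschitz by
monotonicity, subadditivity, and \eqref{eq:norm}.
\end{proof}

Now suppose that $P$ is not ordered.

\begin{lemma}[Finite disagreement]\label{lem:finite}
There are a queue $q$, futures $\sigma_1,\ldots,\sigma_K$, and $\varepsilon>0$
such that each $f_{\sigma_i}$ vanishes somewhere on $\cR_1(q)$, while
$\frac1K\sum_if_{\sigma_i}\geq\varepsilon$ everywhere on $\cR_1(q)$.
\end{lemma}

\begin{proof}
Take a queue $q$ with no common minimizer.  The sets of minimizers of the
functions $f_\sigma$ on $\cR_1(q)$ are compact and have empty intersection, so
finitely many of them do.  Let $m_1,\ldots,m_K$ be the corresponding minima.
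Appending the step $(0,m_i)$ to the $i$th future changes its function $f$ into
$(f-m_i)^+$.  The new functions are continuous and nonnegative.  Each has a
zero in the compact set $\cR_1(q)$, and they have no common zero there.
\end{proof}

Fix a deterministic scheduler, let $n$ be large, and put
$B=\lfloor\sqrt n\rfloor$.  Release the counts $\lfloor Bq\rfloor$ at time
zero.  Choose $\sigma$ uniformly among the $K$ futures, and denote its steps by
$(z_1,t_1),\ldots,(z_k,t_k)$.  Put
\[
  T_0=B,\qquad T_h=T_{h-1}+\lceil Bt_h\rceil+1,\qquad
  H=T_k+\lceil\varepsilon B/2\rceil,
\]
and release $\lfloor Bz_h\rfloor$ at time $T_{h-1}$.  There are $O(B)$ requests
so far, and $H=O(B)$.

\begin{lemma}[Forced backlog]\label{lem:backlog}
For large $B$, a hindsight schedule completes these requests by time $H$,
whereas the scheduler has expected backlog $\Omega(B)$ at time $H$.
\end{lemma}

\begin{proof}
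Lemma~\ref{lem:finite} gives a chain $r_0\in\cR_1(q),r_1,\ldots,r_k=0$ for
$\sigma$.  Let $x_0=q-r_0$, and let $x_h$ be the fluid served in step $h$.  Run
blocks with $\lceil Bx_0\rceil,\ldots,\lceil Bx_k\rceil$ places in order,
starting block $h\geq1$ no earlier than $T_{h-1}$, and fill them from the
releases of steps up to $h$.  By induction, at most $Br_h$ of those requests
remain after block $h$.  By Lemma~\ref{lem:facts}(ii), the last block ends by
$T_k+o(B)\leq H$.

Let $W_h$ be the scheduler's backlog vector at $T_h$.  Its starts in
$[T_{h-1},T_h)$ lie in $(Bt_h+L+2)P$.  Scaling this vector into $Bt_hP$ changes
it by $O(1)$.  So $W_h/B$ is within $O(1/B)$ of $\cR_{t_h}(W_{h-1}/B+z_h)$.
Applying Lemma~\ref{lem:facts}(iii) to each suffix of $\sigma$ gives
\[
  \|W_k\|\geq Bf_\sigma(W_0/B)-O(1).
\]
Likewise $W_0/B$ is within $O(1/B)$ of $\cR_1(q)$.  It does not depend on
$\sigma$, because the instances agree before time $T_0$.  Hence
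$\E\|W_k\|\geq\varepsilon B-O(1)$.  By Lemma~\ref{lem:facts}(i), the gauge of
the backlog falls by at most $\varepsilon B/2+O(1)$ between $T_k$ and $H$.  Now
apply \eqref{eq:norm}.
\end{proof}

It remains to preserve the backlog.  Choose a shape $j$ uniformly and
independently.  Among the cycles of the state graph that use only shape $j$,
take one with the largest mean number of starts, $\gamma>0$.  A walk decomposes
into cycles and a bounded path, so every feasible schedule starts at most
$\gamma t+O(1)$ requests of shape $j$ in any $t$ rounds.

From time $H$, repeat the chosen cycle and release a request of shape $j$ at
each of its start times, until there are $n$ requests in all.  The hindsight
schedule starts each of them on arrival.  Thus $\OPT=O(B^2+n)=O(n)$ in every
outcome.

The stream lasts $\Omega(n)$ rounds, and its first $t$ rounds bring at least
$\gamma t-O(1)$ requests.  Throughout it, $Q$ is at least the shape-$j$ backlog
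at $H$ minus $O(1)$.  By Lemma~\ref{lem:backlog}, the expected total latency is
$\Omega(nB)$.  The input distribution does not depend on the scheduler, so the
same bound holds for randomized schedulers.  This proves
Theorem~\ref{thm:main}(c).

\section{Rigid and two-shape catalogs}\label{sec:two}

The next lemma completes Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:rigid}
Every catalog of rigid shapes is batchable.
\end{lemma}

\begin{proof}
Let $\ell$ be a common multiple of the lengths $o_j$.  Take a schedule for
$x\in\cC_t$, and let $c_j(\tau)$ count its requests of shape $j$ that run in
round $\tau$.  Then $x/t$ is the average over $\tau$ of the vectors
$(c_j(\tau)/o_j)_j$.  Running $c_j(\tau)$ parallel lanes of each shape $j$ for
$\ell$ rounds is feasible, so $(\ell c_j(\tau)/o_j)_j\in\cC_\ell$.  Hence
$\ell P\subseteq\conv\cC_\ell$.  The reverse inclusion always holds.
\end{proof}

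\begin{proof}[Proof of Corollary~\ref{cor:two}]
Here $P$ is a polygon.  Write each edge not contained in an axis as
$w\cdot x=1$, with $w\geq0$.  The gauge is the maximum of these linear
functions.

Suppose that two vertices lie off the axes, so there are at least three such
edges.  Take $q$ so large that $\cR_1(q)=q-P$.  If $z$ is a large multiple of
the midpoint of the edge $w\cdot x=1$, the future $(z,0)$ has
$f(r)=w\cdot(r+z)$ on $q-P$.  A common minimizer $q-v$ would place $v$ on three
edges.  So $P$ is not ordered.

Otherwise there are two such edges, possibly equal, with a common point $v>0$.
Let edge $i$ have normal $w_i$ and meet axis $i$ at $p_i$.  Put
$y_i(q)=w_i\cdot q$, $\alpha=y_2(p_1)$, and $\beta=y_1(p_2)$.  Since
$\alpha,\beta\leq1$, the inequalities $y_2\geq\alpha y_1$ and
$y_1\geq\beta y_2$ hold at $p_1$ and $p_2$, and hence on the whole quadrant.
Every $r\in\cR_t(q)$ therefore satisfies
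\[
  y_1(r)\geq\max\{0,\,y_1(q)-t,\,\beta(y_2(q)-t)\},\qquad
  y_2(r)\geq\max\{0,\,y_2(q)-t,\,\alpha(y_1(q)-t)\}.
\]
Both bounds are attained by serving at rate $v$ while both shapes remain, and
at rate $p_i$ while only shape $i$ remains.  The bounds are nondecreasing in
$(y_1(q),y_2(q))$.  By induction on the number of steps, every $f_\sigma$ is a
nondecreasing function of $(y_1,y_2)$.  This rule thus gives a common
minimizer, and $P$ is ordered.

For the one-token catalog, put $c=s+1$.  Then $P$ is the convex hull of the
nonnegative integer solutions of $cx+(c+1)y\leq M$.  Since $M\geq2c(c+1)$, at
least two solutions give equality.  They span an edge with endpoints
$(x_1,y_1)$ and $(x_2,y_2)$, where
\[
  y_1=M\bmod c,\qquad x_2=(-M)\bmod(c+1),\qquad x_1,y_2>0.
\]
For an integer $y<y_1$, the largest feasible $x$ is $x_1+y_1-y$.  These points
are collinear with $(x_1,y_1)$.  For an integer $x<x_2$, the largest feasible
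$y$ is $x_2+y_2-x-1$.  These points lie on or below the segment from
$(0,x_2+y_2-1)$ to $(x_2,y_2)$.  So only the two endpoints can be vertices off
the axes.  Both are off the axes exactly when neither $c$ nor $c+1$ divides $M$.
\end{proof}

For instance, one-token requests with prompts $1$ and $2$ have ratio
$\Theta(1)$ at memory $12$ and $\Theta(\sqrt n)$ at memory $13$.  Large $s$
gives $\Theta(\sqrt n)$ with size spread arbitrarily close to one.

The corollary also covers the hard pair $\{(1,M-1),(M/2,1)\}$
of~\cite{DAmbrosio}, for even $M\geq4$.  Two requests of the same shape cannot
overlap, and a long request excludes the short ones for $M/2+1$ rounds.  So
$(x,y)\in\cC_t$ exactly when $(M-1)x\leq t$ and $(M/2+1)x+y\leq t$.  This
catalog is batchable with $\ell=M-1$, and $P$ has at most one vertex off the
axes.  At each fixed $M$, its ratio stays bounded as $n$ grows.

\section{The cube-root catalog}\label{sec:cube}

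Let $M=15$, and say that a request has \emph{type} $i$ if its output is $i$.
The three shapes of Theorem~\ref{thm:cube} are
\[
  \text{type 1: }(15),\qquad\text{type 2: }(7,8),\qquad
  \text{type 3: }(4,5,6).
\]
Each sums to $15$, so at most one request can start per round in the long run.
Define the \emph{loss} $\lambda(J)$ on an interval $J$ of rounds to be $|J|$
minus the number of starts in $J$.  Loss is additive over intervals.  Call a
round \emph{full} if it uses all the memory.

\begin{lemma}[Cost of changing type]\label{lem:switch}
Every feasible schedule has the following properties.
\begin{enumerate}
\item[(i)] At most three requests start in a round.  In a full round all
running requests have one type, and exactly one request starts.
\item[(ii)] Every interval $J$ has $\lambda(J)\geq-2$ and contains at most
$15(\lambda(J)+2)$ rounds that are not full.
\item[(iii)] If $t<t'$ are full rounds of types $i$ and $j$, then
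$\lambda((t,t'])\geq(i-j)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every running request uses at least $4$.  The ways to write $15$ as a sum of
entries are $15$, $7+8$, $4+5+6$, $4+4+7$, and $5+5+5$.  The last two would use
$18$ in the next round.  This proves (i).

Let $\rho(t)$ be the total memory used in rounds $t,t+1,\ldots$ by requests
started before $t$.  They run for at most two more rounds, so
$0\leq\rho(t)\leq30$.  If $\omega$ is the total unused memory in $[u,v)$, then
\begin{equation}\label{eq:area}
  15\,\lambda([u,v))=\omega+\rho(u)-\rho(v).
\end{equation}
This proves (ii).

After a full round of type $1$, $2$, or $3$, the value of $\rho$ is $0$, $8$,
or $17$.  Since $\lambda$ is an integer, \eqref{eq:area} gives (iii) unless
$(i,j)=(1,3)$.  In that case, consider the round following the last type-1
round before $t'$.  It contains only newly started requests of types $2$ and
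$3$.  Both $7+7$ and $4+4+7$ overflow one round later, so it uses at most $12$.
Thus $15\lambda\geq3-17$, and $\lambda\geq0$.
\end{proof}

\begin{lemma}[Pipelines]\label{lem:pipe}
Start requests one at a time, so that a type-$j$ start following a type-$i$
start comes at least $1+(i-j)^+$ rounds after it.  The schedule is feasible.
\end{lemma}

\begin{proof}
Both the start times and the completion times are strictly increasing.  A
type-1 request therefore runs alone.  A type-2 request shares each of its
rounds with at most one other request, and the pair uses at most $7+8$ or
$8+6$.  A round with only type-3 requests uses at most $4+5+6$.
\end{proof}

\subsection{The longest-queue upper bound}

The policy works in \emph{runs}.  A run of type $i$ starts one type-$i$ request
per round, and ends at the first time when none is waiting.  At that time, or
at the next arrival if nothing is waiting, the policy selects a type $j$ with
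the most waiting requests.  It pauses for $(i-j)^+$ rounds and begins a run of
type $j$.  The first run has no pause.  The policy is feasible by
Lemma~\ref{lem:pipe}.

\begin{lemma}[Excess queue]\label{lem:excess}
At every time, $Q(t)-Q^*(t)\leq O(F^{1/3})$.
\end{lemma}

\begin{proof}
Suppose that $Q(v)-Q^*(v)=2D>0$.  Let $u<v$ be the last earlier time at which
the difference is at most $D$, and put $J=[u,v)$.  The two schedules see the
same arrivals, so
\begin{equation}\label{eq:gain}
  \lambda(J)-\lambda^*(J)\geq D.
\end{equation}
Also $Q(t)>D$ for $u<t\leq v$.

Call a run \emph{inner} if it is selected in $(u,v)$ and ends by $v$.  It
begins with more than $D/3$ waiting requests of its type, so it lasts more than
$D/3$ rounds.  Let $k_i$ count the inner runs of type $i$.  Next, list the types
of the optimal schedule's full rounds in $J$, and let $k_i^*$ count the maximal
blocks of $i$'s in this list.  For $i,j\in\{1,2,3\}$,
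\[
  (i-j)^+=\mathbf1[i=3,\ j\neq3]+\mathbf1[i\neq1,\ j=1].
\]
All but $O(1)$ of the policy's loss in $J$ comes from pauses between inner
runs.  Together with Lemma~\ref{lem:switch}(ii) and (iii), this gives
\begin{equation}\label{eq:count}
  \lambda(J)\leq k_1+k_3+O(1),\qquad
  \lambda^*(J)\geq k_1^*+k_3^*-O(1).
\end{equation}
We have $k_1+k_3\leq3n/D$ and $D\leq n$.  So $\lambda^*(J)\leq\lambda(J)=O(n/D)$,
and the optimal schedule has only $O(n/D)$ rounds in $J$ that are not full.

Fix $i\in\{1,3\}$, and let $[b_1,e_1),[b_2,e_2),\ldots$ be the inner runs of
type $i$.  Call run $h\geq2$ \emph{regular} if
\begin{enumerate}
\item[(1)] $Q^*(b_h)\leq D/6$, and
\item[(2)] fewer than $D/18$ rounds of the optimal schedule in $[e_{h-1},e_h)$
are not full.
\end{enumerate}
If (1) fails, then $Q^*(t)>D/12$ for $b_h\leq t\leq b_h+D/36$.  These rounds
lie within the run and contribute at least $D^2/432$ to $\sum_tQ^*(t)\leq F$.
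Condition (2) fails $O(n/D^2)$ times, because its intervals are disjoint
subsets of $J$.  Hence all but $1+O(F/D^2)$ of these runs are regular.

For a regular run, let $\Delta(t)$ be the number of type-$i$ requests waiting
under the policy minus the number waiting in the optimal schedule.  Then
\[
  \Delta(e_{h-1})\leq0,\qquad\Delta(b_h)>D/6,\qquad\Delta(e_h)\leq0.
\]
So the optimal schedule starts more than $D/6$ type-$i$ requests in
$[e_{h-1},b_h)$.  Rounds that are not full account for fewer than $3D/18$ of
them.  It therefore has a full round of type $i$ in this interval.

During $[b_h,e_h)$ the policy starts a type-$i$ request in every round, and
$\Delta$ falls by more than $D/6$.  So the optimal schedule has more than $D/6$
rounds there with no type-$i$ start.  By (2), one of them is a full round of
another type.

Thus a block of $i$'s ends inside $[e_{h-1},e_h)$ for each regular run, and
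$k_i^*\geq k_i-1-O(F/D^2)$.  Now \eqref{eq:gain} and \eqref{eq:count} give
$D=O(1+F/D^2)$, so $D=O(F^{1/3})$.
\end{proof}

A round with $Q(t)>0$ either starts a request or belongs to a pause, so there
are at most $3n$ such rounds.  Using $n\leq F$,
\begin{equation}\label{eq:cube-upper}
  \TEL\leq2n+\sum_tQ(t)\leq2n+F+O(nF^{1/3})=O(n^{1/3})\,F.
\end{equation}

\subsection{The wrong-order lower bound}

Let $n$ be large, and put
\[
  m=\lfloor n^{1/3}\rfloor,\qquad B=121m,\qquad H=(4B+2)m.
\]
The input has $m$ phases.  Phase $k\in\{0,\ldots,m-1\}$ begins at
$\tau=(4B+2)k$ and has an independent uniform coin $j_k\in\{1,3\}$.  It releases
\begin{itemize}
\item $B$ requests of type $1$ and $B$ of type $3$ at time $\tau$;
\item $B$ requests of type $j_k$ at time $\tau+2B$;
\item $B$ requests of type $2$ at time $\tau+3B$.
\end{itemize}
The remaining $n-4Bm\geq n/2$ requests have type $1$ and arrive one per round
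from time $H$.

\paragraph{Hindsight schedule.}
Start the requests of each type in a phase in consecutive rounds, in order of
arrival.  If $j_k=3$, begin type $1$ at $\tau+1$ and type $3$ at $\tau+B+1$.
If $j_k=1$, begin type $3$ at $\tau$ and type $1$ at $\tau+B+2$.  In both cases
begin type $2$ at $\tau+3B+2$, so that its last start is in the last round of
the phase.  Start each request of the final stream one round after it arrives.
This respects the arrival times and Lemma~\ref{lem:pipe}.  Hence
\[
  \OPT=O(mB^2+n)=O(n).
\]

\begin{lemma}[Accumulated loss]\label{lem:accum}
For every deterministic scheduler, the backlog $X$ at time $H$ satisfies
$\E X\geq(m-1)/2-6$.
\end{lemma}

\begin{proof}
In phase $k$, let $g_k$ be the type of the first full round of type $1$ or $3$
in $[\tau,\tau+2B)$.  Put $g_k=1$ if there is none.  This value is determined
before $j_k$ is revealed, so $Y_k=\mathbf1[g_k=j_k]$ has mean $1/2$.  It
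suffices to prove
\begin{equation}\label{eq:X}
  X\geq\sum_{k=1}^{m-1}Y_k-6.
\end{equation}
This is clear if $X\geq m$, so assume $X<m$.

We have $\lambda([0,H))=X+2m$.  By Lemma~\ref{lem:switch}(ii), at most $60m$
rounds before $H$ are not full.  At each release time $t<H$, at most $t$
requests have arrived earlier, and every full round has started one.  So the
backlog at $t$ is at most $60m$.

In $[\tau+2B,\tau+3B)$, at most $60m$ rounds are not full and at most $60m$
start a type other than $j_k$.  As $B>120m$, this interval contains a full
round of type $j_k$.  Similarly, $[\tau+3B,\tau+4B)$ contains a full round
$t_k$ of type $2$.  In $[\tau,\tau+2B)$, at most $B+60m$ rounds start a type
other than $1$, so there is a full round of type $1$.  By the same count there
is one of type $3$.

For $k\geq1$, the interval $[t_{k-1},t_k]$ therefore contains full rounds of
types
\[
  2,\quad g_k,\quad4-g_k,\quad j_k,\quad2,
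\]
in this order.  The descents of this sequence sum to $2$ if $g_k\neq j_k$ and
to $3$ if $g_k=j_k$.  By Lemma~\ref{lem:switch}(iii),
$\lambda((t_{k-1},t_k])\geq2+Y_k$.  The two remaining pieces of $[0,H)$ each
have loss at least $-2$.  Summing gives
$X+2m\geq2(m-1)+\sum_{k=1}^{m-1}Y_k-4$, which is \eqref{eq:X}.
\end{proof}

By Lemma~\ref{lem:switch}(ii), $Q(t)\geq X-2$ throughout the final stream.  The
expected total latency is thus $\Omega(nm)=\Omega(n^{4/3})$, while
$\OPT=O(n)$ in every outcome.  Averaging over the random choices of a scheduler
gives $\Rrand=\Omega(n^{1/3})$.  Together with \eqref{eq:cube-upper}, this
proves Theorem~\ref{thm:cube}.

\section{Related work and scope}\label{sec:related}

The nearest results are the deterministic bounds of Jaillet et
al.~\cite{Jaillet} and D'Ambrosio~\cite{DAmbrosio}, whose hard instances let
the memory grow with $n$.  Geng et al.~\cite{Geng} prove a tight randomized
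ratio $\Theta(\sqrt{n/m})$ for nonpreemptive flow time on $m$ identical
machines, with unrestricted job sizes and known $n$.  Rigid shapes are the
multiserver jobs of queueing theory.  Vaze~\cite{Vaze} shows that their ratio
can grow linearly with the number of servers even for unit lengths.  When the
capacity and all demands are powers of two, $P$ is a simplex, which falls on
the bounded side of Theorem~\ref{thm:main}.

Garg and Kumar~\cite{GargKumar} showed that flow time has unbounded ratio for
unit jobs under restricted assignment.  Theorem~\ref{thm:main} identifies
exactly when such a failure occurs for batchable catalogs, and gives its rate.
Systems with finitely many job classes have also been studied for maximum queue
length under adversarial arrivals~\cite{Chrobak} and for mean response time in
stochastic heavy traffic~\cite{Xie}.

Several ingredients come from earlier work.  Preserving a backlog with a
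saturating stream is a standard step in flow-time lower bounds; see Motwani,
Phillips, and Torng~\cite{MPT}.  The definition of an ordered region is modeled
on pointwise minimal workloads in fluid network control~\cite{Meyn}.  Emptying
one queue and then moving to the longest is a classical polling
rule~\cite{LNT}.  Staggered pipelines for growing KV caches are used by Feng,
Yang, and Zhang~\cite{Feng}.  We are not aware of an earlier version of the
dichotomy or of the cube-root bound.

By Theorem~\ref{thm:main}, the catalog of Theorem~\ref{thm:cube} has an ordered
region and is not batchable.  Catalogs of this kind are the only ones whose
growth rate remains undetermined.  We do not know whether any of them has a
rate other than $1$, $n^{1/3}$, or $n^{1/2}$.  We also have no finite test for
orderedness with three or more shapes.  No running-time claim is made for the
schedulers of Sections~\ref{sec:block} and~\ref{sec:least}, and the proofs have
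not been machine-checked.

\end{document}
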